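# Links between the Learning Rate and the Test Error of the Margin Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The Margin Perceptron is stochastic gradient descent on the SVM criterion without weight decay. Lowering its learning rate improves the guarantee on its margin but worsens the guarantee on its number of updates, so margin theory and compression theory give opposite advice. We determine how the learning rate affects the worst-case test error. We first prove a bound, valid at all stopping times and on any data of radius $R$, in which an update of rate $\lambda\le 1/R^2$ counts as only $O(\lambda R^2)$ support vectors. We then show that on $L$ separable examples, every constant learning rate gives the minimax error $O((k+\log(1/\delta))/L)$ with probability $1-\delta$. Here $k$ is the squared ratio of radius to margin, and the constant does not depend on the rate. Earlier bounds lose a factor $\log(L/k)$ at small rates. Finally, we consider schedules with rates of order at most $1/R^2$. If the rate may increase by a factor $\kappa$ during training, the worst expected error is exactly of order $(k/L)\log(e\min(\kappa,L/k))$. Decreasing the rate is therefore free, while a warm-up can cost the whole logarithm.

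## 1. Introduction

Two explanations are commonly given for the generalization of linear classifiers. One relies on a large margin (Vapnik, 1995), and the other on a small number of updates (Graepel et al., 2001). Collobert and Bengio (2004) applied the first to the Margin Perceptron. They proved that its guaranteed margin grows when the learning rate $\lambda$ is lowered or training is stopped early, and they concluded that both devices control generalization. However, their bound on the number of updates grows like $1/\lambda$, so the second explanation predicts that a small rate is harmful. This raises the question studied here: *which learning rates give the Margin Perceptron an optimal test error?* The margin cannot decide it, because some classifiers with a large margin are a logarithmic factor worse than optimal (Grønlund et al., 2020). We show that, up to constant factors, all constant rates are optimal, and that a logarithmic loss can appear when the rate is increased during training.

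The next section fixes the notation and reviews the known bounds. Section 3 recalls how a test error can be bounded by counting sets of deleted examples. Section 4 contains the main argument, which performs this count by replaying the training approximately. We deduce a bound for early stopping in section 5, and the optimality of all constant rates in section 6. In section 7 we construct a problem on which one epoch of warm-up does as much harm as our bounds allow. Each theorem is stated at the end of the derivation that proves it.

## 2. Framework Definition

The training examples $(x_l,y_l)_{l=1\dots L}$ are drawn independently from a distribution on $\mathbb R^n\times\{-1,1\}$ with $\|x\|\le R$. We write $z_l=y_lx_l$ and call $w\cdot z_l$ the *score* of example $l$. The test error is
$$\operatorname{err}(w)=\Pr(y\,w\cdot x\le 0).$$
A bias is handled by appending a constant coordinate to $x$. The letter $C$ denotes universal constants, which may change from line to line.

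We study Algorithm 1 (Duda & Hart, 1973; Collobert & Bengio, 2004), with one learning rate $\lambda^{(r)}>0$ per epoch.

**Algorithm 1** Margin Perceptron with a schedule

```
w ← 0
for each epoch r = 1, 2, ... do
    for each example l do
        if w · z_l ≤ 1 then w ← w + λ^(r) z_l
```

The examples are visited either in the fixed order $1,\dots,L$, or in a new uniformly random order at each epoch. The schedule may depend on $L$ but not on the examples. Its *warm-up ratio*, assumed finite, is
$$\kappa=\sup_{r\le r'}\ \lambda^{(r')}/\lambda^{(r)} .$$
Every constant or decreasing schedule has $\kappa=1$.

A *step* is a visit to one example, and an *update* is a step at which the test $w\cdot z_l\le1$ succeeds. Let $\lambda_s$ be the rate at step $s$ and $w_s$ the weight vector after that step. We follow two quantities, the number of margin errors and the *budget*:
$$m_s=\#\{l:\ w_s\cdot z_l<1\},\qquad B_s=R^2\sum_{\text{updates } s'\le s}\big(2\lambda_{s'}+\lambda_{s'}^2R^2\big).$$
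An update of rate $\lambda$ increases $\|w\|^2$ by at most $2\lambda+\lambda^2R^2$. Hence
$$R^2\|w_s\|^2\le B_s. \tag{1}$$
For a constant rate, (1) is the lower bound on the margin $2/\|w_s\|$ given in Theorem 3 of Collobert and Bengio (2004).

When the training set is separable, let $u$ be the SVM solution, that is, the shortest vector with $u\cdot z_l\ge1$ for all $l$. The largest margin is $\rho_{\max}=2/\|u\|$, and we set
$$k=R^2\|u\|^2=4R^2/\rho_{\max}^2\ \ge 1 .$$

Let us review what is known. In high dimension, no algorithm can guarantee with probability $1-\delta$ an error of smaller order than
$$\frac{k+\log(1/\delta)}{L} \tag{2}$$
(Ehrenfeucht et al., 1989; Hanneke & Kontorovich, 2019). Hanneke and Kontorovich showed that this order is attained by the original Perceptron (2021) and by the exact hard-margin SVM (2026). For general classifiers, the best result is due to Larsen and Schalburg (2025). We will use the following case of their Theorem 2: with probability at least $1-\delta$, for every $\beta\in[1,L]$ and every $w$ with $R^2\|w\|^2\le\beta$ whose training scores all exceed 1,
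$$\operatorname{err}(w)\le C\,\frac{\beta\log(eL/\beta)+\log(e/\delta)}{L}. \tag{3}$$
The logarithm in (3) cannot be removed (Grønlund et al., 2020). Analyses of gradient descent on separable data with smooth criteria (Shamir, 2021; Schliserman & Koren, 2022) also reach $k/L$ up to logarithmic factors.

For the Margin Perceptron with a constant rate $\lambda\le1/R^2$, one can use either (3) or the compression bound recalled in the next section. The better of the two multiplies the term $k/L$ in (2) by a factor of order $\min\{1/(\lambda R^2),\log(eL/k)\}$. We will remove this factor.

## 3. A Note on Deleted Examples

We borrow a reduction used for SVMs by Hanneke and Kontorovich (2026). Take $L+p$ vectors $z_1,\dots,z_{L+p}$, and let $(j_s,\lambda_s)_{s\ge1}$ be the indices and rates that Algorithm 1 goes through on this longer list. For a set $I$ of $p$ indices, the *run without $I$* does nothing at the steps with $j_s\in I$. It is a run of Algorithm 1 on the $L$ retained examples, and its $m_s$ and $B_s$ are computed from those examples.

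Fix a condition on a run and a step $T$, for instance "$B_T\le B$ and $m_T\le m$". We call $I$ *bad* if the run without $I$ has a step $T$ which meets the condition and for which
$$w_T\cdot z_j\le0\qquad\text{for all } j\in I .$$

Let $\pi$ be the probability that a run on $L$ random examples has a step which meets the condition and has test error above $\varepsilon$. Now draw the $L+p$ vectors independently. For each fixed $I$, the run without $I$ has the law of an ordinary run, since a uniform order restricts to a uniform order. This run is independent of the deleted vectors. Considering the first step that meets the condition with error above $\varepsilon$, we see that $I$ is bad with probability at least $\pi\varepsilon^p$. Summing over the $\binom{L+p}{p}\ge L^p/p!$ sets $I$ gives the following lemma.

**Lemma 1** *If there are never more than $F$ bad sets of size $p$, then $\pi\le F\,p!/(\varepsilon L)^p$.*

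As a first use, take the condition "the run makes at most $t$ updates, all of them by step $T$". We can identify a bad set by replaying its run. Whenever we visit an index that has score at most 1 and is not known to be deleted, we ask whether it is deleted. Each negative answer produces an update. Every deleted index is eventually asked about, because its final score is at most 0. Thus $I$ is determined by a word with $p$ positive answers and at most $t$ negative ones, and $F\le\binom{t+p}{p}$.

Lemma 1 gives $\pi\le((t+p)/(\varepsilon L))^p$. We choose $p=\lceil t+1+\log(1/\delta)\rceil$ and $\varepsilon=e(t+p)/L$, and sum over $t\ge0$. With probability at least $1-\delta$, a run which converges after $t$ updates then satisfies
$$\operatorname{err}(w)\le e\,\frac{2t+2+\log(1/\delta)}{L}. \tag{4}$$
This is a form of the stable compression bound (Bousquet et al., 2020; Hanneke & Kontorovich, 2021). It pays for one question per update, however small the update is. To do better we need a replay which asks far fewer questions.

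## 4. An Approximate Replay of Training

We now count the bad sets for the condition "$B_T\le B$ and $m_T\le m$", where $B\ge1$ is a power of two. Replacing $(z,w,\lambda)$ by $(z/R,Rw,\lambda R^2)$, we may assume $R=1$. For each bad set $I$, fix a step $T$ which witnesses it. Write $w_s$ for the run without $I$, and $w=w_T$. Then
$$\|w\|^2\le B,\qquad \sum_{\text{updates } s\le T}\lambda_s\le B/2. \tag{5}$$

We describe a code by which an encoder, who knows $I$ and $T$, transmits $I$ to a decoder. Both know $B$, $m$, $p$, the vectors $z_j$ and the sequence $(j_s,\lambda_s)$, and they share random coins.

The idea is to maintain a guess of $w$. An accurate guess leaves few deleted examples to be discovered. When few are left, a replay that checks only a small fraction of its updates stays close to the true run, and so provides a more accurate guess.

**The guess.** Both parties keep a vector $g$, a set $Q$ of indices whose status has been revealed, and the set $J=Q\cap I$. Initially $g=0$ and $Q=\emptyset$. They use two operations.

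- *Cleaning.* While some $j\notin Q$ has $g\cdot z_j\le1/2$, the smallest such $j$ is added to $Q$ and the encoder sends one of three letters. The letter is *deleted* if $j\in I$, *weak* if $j\notin I$ and $w\cdot z_j<1$, and *safe* otherwise. After a safe letter, $g$ is replaced by $g+z_j/2$.
- *Discovery.* After a completed cleaning, the encoder may point out an index $j\in I\setminus Q$. It is added to $Q$, the guess is replaced by $g-z_j/2$, and a new cleaning follows.

Before a safe letter we have $(w-g)\cdot z_j\ge1/2$. Before a discovery we have $g\cdot z_j>1/2$ and $w\cdot z_j\le0$, so $(g-w)\cdot z_j>1/2$. As in the classical analysis of the Perceptron, expanding the square shows that
$$\text{each safe letter and each discovery lowers } \|g-w\|^2 \text{ by at least } 1/4. \tag{6}$$

The code proceeds in rounds indexed by $K=4B,2B,\dots,2$. At the start of round $K$ we require
$$\|g-w\|^2\le K/4, \tag{7}$$
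which holds for the first round by (5). By (6), round $K$ contains at most $K$ safe letters and discoveries in total. The purpose of the round is to establish (7) for $K/2$.

**The replay.** In round $K$, set $\theta=K/(128B)$. Since $K\le4B$, we have
$$\theta\le1/32,\qquad \theta K\le B/8 .$$
Call step $s$ *early* if $\lambda_{s'}>\theta$ for some $s'\ge s$, and *late* otherwise. All early steps precede all late steps. An early step has $\lambda_s>\theta/\kappa$, and a late step has $\lambda_s\le\theta$. Put
$$(\eta_s,\theta_s)=\begin{cases}(0,\lambda_s)&\text{if $s$ is early,}\\ (\theta,\theta)&\text{if $s$ is late.}\end{cases}$$
The encoder runs Algorithm 2, with a fresh shared coin for each step.

**Algorithm 2** Replay in round $K$

```
clean;  v_0 ← 0
for s = 1, ..., T do
    ξ_s ← 0
    if j_s ∉ J and v_{s-1} · z_{j_s} ≤ 1 − η_s then      (the step is "active")
        ξ_s ← λ_s
        mark the step as "inspected" with probability λ_s / θ_s
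        if it is inspected and j_s ∈ I then
            ξ_s ← λ_s − θ_s
            discover j_s
    v_s ← v_{s-1} + ξ_s z_{j_s}
```

The correction $-\theta_s$ cancels in expectation the false updates made on deleted examples. This is a sampling device in the spirit of Maurey's method (Pisier, 1981). The lowered threshold $1-\eta_s$ will limit the updates that the replay makes on retained examples.

Let $\Delta_s=v_s-w_s$. On early steps every active step is inspected and the threshold is the true one, so $\Delta_s=0$ by induction. For a late step, write $z=z_{j_s}$ and $\lambda=\lambda_s\le\theta$. The vector $\Delta$ can change in only three cases. The first two follow the usual stability computation for subgradient steps (Bassily et al., 2020).

1. *$j_s\notin I$, the true run updates, and the step is not active.* Then $\Delta_{s-1}\cdot z>-\theta$ and $\Delta_s=\Delta_{s-1}-\lambda z$. So $\|\Delta\|^2$ grows by at most $2\lambda\theta+\lambda^2\le3\lambda\theta$.

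2. *$j_s\notin I$, the true run does not update, and the step is active.* Then $\Delta_{s-1}\cdot z<-\theta$ and $\Delta_s=\Delta_{s-1}+\lambda z$. So $\|\Delta\|^2$ falls by at least $2\lambda\theta-\lambda^2\ge\lambda\theta$.

3. *$j_s\in I$ and the step is active.* Then $\Delta_s=\Delta_{s-1}+\xi_sz$. Given the past, a discovery occurs with probability $\lambda/\theta$, and
$$\mathbb E\,\xi_s=0,\qquad \mathbb E\,\xi_s^2=\lambda(\theta-\lambda)\le\theta^2\cdot\frac\lambda\theta,\qquad \mathbb E|\xi_s|\le2\theta\cdot\frac\lambda\theta. \tag{8}$$
So the expected growth of $\|\Delta\|^2$ is at most $\theta^2$ times the probability of a discovery.

From now on, expectations are conditional on the earlier rounds. Let $V$ be the sum of the rates of the steps in case 2. We sum over $s\le T$, using (5) and the fact that there are at most $K$ discoveries:
$$\mathbb E\|\Delta_T\|^2+\theta\,\mathbb EV\le\tfrac32\theta B+\theta^2K\le2\theta B .$$
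Therefore
$$\mathbb E\|\Delta_T\|^2\le K/64,\qquad \mathbb EV\le2B. \tag{9}$$

Let $N$ be the number of inspected steps. Those with $j_s\in I$ are discoveries, and number at most $K\le B/(8\theta)$. The early ones with $j_s\notin I$ are true updates of rate above $\theta/\kappa$, and number at most $\kappa B/(2\theta)$. The late ones with $j_s\notin I$ number at most $(B/2+\mathbb EV)/\theta$ in expectation.

Let also $\ell_s=\sum_{s'\le s}|\xi_{s'}|$. Retained examples contribute at most $B/2+V$ to $\ell_T$. By (8), deleted examples contribute at most $2\theta K\le B/4$ in expectation. Altogether,
$$\mathbb EN\le4\kappa B/\theta,\qquad \mathbb E\,\ell_T\le4B. \tag{10}$$

We say that the round *succeeds* if
$$\|\Delta_T\|^2\le K/16,\qquad N\le32\kappa B/\theta,\qquad \ell_T\le32B .$$
By (9), (10) and Markov's inequality, it fails with probability at most $\frac14+\frac18+\frac18=\frac12$. If it fails, the encoding of $I$ is abandoned.

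If it succeeds, let $\nu=\lfloor\ell_T/\theta\rfloor$, and let $T'\le T$ be the first $s\ge0$ with $\ell_s\ge\nu\theta$. The round ends by replacing $g$ with $v_{T'}$, while $Q$ and $J$ are kept. Since $\|v_T-v_{T'}\|\le\ell_T-\ell_{T'}\le\theta$, the new guess satisfies
$$\|g-w\|\le\sqrt K/4+1/32\le\sqrt{K/8}.$$
This is (7) for $K/2$.

After round $K=2$ we have $\|g-w\|\le1/2$, and we perform one last cleaning, which preserves this inequality. Every $j\in I$ then has $g\cdot z_j\le1/2$, and so belongs to $Q$. Hence $J=I$.

**The message.** Apart from the letters, the encoder sends two items per round. The first is the integer $\nu$. The second is the set of ranks of the discoveries among the inspected steps.

These items let the decoder run Algorithm 2 without knowing $I$ or $T$. It stops once it has processed all the listed discoveries and has reached $\ell_s\ge\nu\theta$. This happens by step $T$, and leaves it with the same $Q$, $J$ and $v_{T'}$ as the encoder. For fixed coins, the message therefore determines $I$ whenever all rounds succeed.

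Put $\tau=(64B/K)^2\ge256$, so that $32B/\theta=K\tau$. The ranks form a set of at most $K$ integers from $[1,\kappa K\tau]$, which leaves at most $(e\kappa\tau)^K$ possibilities. The integer $\nu$ takes at most $K\tau+1\le\tau^K/2$ values. The two items of round $K$ thus take at most $\frac12(e\kappa\tau^2)^K$ values.

The letters of all cleanings are sent as a single word. Each index receives at most one letter, so the word has at most $p$ deleted letters and at most $m$ weak letters. By (6) and (7), it has at most $4B+2B+\dots+1<8B$ safe letters. We pad its end so that the three counts are exactly $p$, $m$ and $8B$. The decoder never reads the padding.

Suppose there are $h$ rounds. Each bad set passes them all with probability at least $2^{-h}$. Some outcome of the coins therefore works for a fraction at least $2^{-h}$ of the bad sets, and the resulting factor $2^h$ cancels the factors $\frac12$ above. In round $i=0,1,\dots$ we have $K=4B\,2^{-i}$ and $\tau=2^{8+2i}$, so
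$$\sum_{\text{rounds}}K\log(e\kappa\tau^2)\le8B\log(e\kappa)+160B\log2\le120B\log(e\kappa).$$
We have proved the following theorem.

**Theorem 1** *Let $B\ge1$ be a power of two. For any vectors of norm at most $R$, any visiting order and any schedule of warm-up ratio $\kappa$, the number of bad sets of size $p$ for the condition "$B_T\le B$ and $m_T\le m$" is at most*
$$\frac{(p+m+8B)!}{p!\;m!\;(8B)!}\;(e\kappa)^{120B}.$$

The count depends neither on the number of examples nor on the number of updates. For the hard-margin SVM, Hanneke and Kontorovich (2026) obtained the count $e^{8k+2p}$, also by paying for revealed indices with a decrease in a squared distance. Their proof finds informative indices through the Karush-Kuhn-Tucker conditions. The iterates of Algorithm 1 satisfy no such conditions, and the replay takes their place.

## 5. A Sharper Justification of Early Stopping

Theorem 1 and Lemma 1 give
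$$\pi\le\binom{m+8B}{8B}(e\kappa)^{120B}\left(\frac{p+m+8B}{\varepsilon L}\right)^p .$$
Set $\delta_{B,m}=\delta/(2B(m+1)(m+2))$. These numbers sum to $\delta$ over $B=1,2,4,\dots$ and $m\ge0$. Choose
$$G=\log\binom{m+8B}{8B}+120B\log(e\kappa)+\log\frac1{\delta_{B,m}},$$
$$p=\big\lceil\sqrt{mG}+G\big\rceil,\qquad \varepsilon=\frac{(p+m+8B)\,e^{G/p}}L .$$
Then $\pi\le\delta_{B,m}$. Since $8B\le G\le p$, we have $e^{G/p}\le1+2G/p\le3$, and so
$$\varepsilon L\le m+2mG/p+6p\le m+8\sqrt{mG}+12G .$$

With probability at least $1-\delta$, these bounds hold for all pairs $(B,m)$ at once. Given a step $s$, write $\bar B_s=1+B_s$. We use $m=m_s$ and the power of two with $\bar B_s\le B<2\bar B_s$. The terms of $G$ are then controlled by
$$\log\binom{m+8B}{8B}\le8B\log\Big(e+\frac m{\bar B_s}\Big),\qquad \log(e+m)\le\bar B_s\log\Big(e+\frac m{\bar B_s}\Big),\qquad \log(2B)\le B.$$
This proves the first inequality of the theorem below. The second follows from $C\sqrt{m\Gamma}\le(m+C^2\Gamma)/2$ and from $\log(e+x)\le\alpha x+O_\alpha(1)$, with $\alpha$ a small constant.

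**Theorem 2** *For any distribution with $\|x\|\le R$ and any schedule of warm-up ratio $\kappa$, with probability at least $1-\delta$, all steps $s$ of the Margin Perceptron satisfy*
$$\operatorname{err}(w_s)\le\frac{m_s}L+C\,\frac{\sqrt{m_s\Gamma_s}+\Gamma_s}{L},\qquad \Gamma_s=\bar B_s\log\Big(\kappa\Big(e+\frac{m_s}{\bar B_s}\Big)\Big)+\log\frac1\delta .$$
*In particular,*
$$\operatorname{err}(w_s)\le\frac{2m_s}L+C\,\frac{(1+B_s)\log(e\kappa)+\log(1/\delta)}{L}.$$

The classes need not be separable, and the stopping rule may depend on the data in any way. For a constant rate $\lambda\le1/R^2$, the budget after $t$ updates is at most $3\lambda R^2t$, so
$$\operatorname{err}(w_s)\le\frac{2m_s}L+C\,\frac{\lambda R^2t+\log(e/\delta)}L .$$
Compared with (4), the cost of an update has dropped from order 1 to order $\lambda R^2$. Compared with inserting (1) into (3), the factor $\log(eL/B_s)$ has disappeared. Note that margin bounds can also use the observed value of $R^2\|w_s\|^2$. They can therefore be better when (1) is loose, as it may be after long training on noisy data.

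## 6. Optimality of Every Constant Learning Rate

We bound the budget by the argument of Novikoff (1962), as in Collobert and Bengio (2004). Let $\lambda_{\max}=\sup_r\lambda^{(r)}$ and $\sigma=2+\lambda_{\max}R^2$. Let $A_s$ be the sum of the rates of the updates up to step $s$. If the training set is separable, an update of rate $\lambda$ increases $u\cdot w$ by at least $\lambda$. Together with (1), this gives
$$B_s\le\sigma R^2A_s\le\sigma R^2\,u\cdot w_s\le\sigma\sqrt{kB_s},$$
and so
$$B_s\le\sigma^2k\qquad\text{for all } s. \tag{11}$$
An epoch $r$ containing an update adds at least $2R^2\lambda^{(r)}$ to the budget. If $\sum_r\lambda^{(r)}=\infty$, some epoch must therefore contain no update. The algorithm has then converged, all scores exceed 1, and Theorem 2 applies with $m_s=0$.

Consider now a constant rate. If $\lambda R^2\le1$, then $\sigma\le3$ and $\kappa=1$, so Theorem 2 gives (2). If $\lambda R^2>1$, then (11) bounds the number of updates by $\sigma k/(\lambda R^2)\le3k$, so (4) gives (2). We obtain the following theorem.

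**Theorem 3** *There is a universal constant $C$ such that, for every constant learning rate $\lambda>0$, the following holds with probability at least $1-\delta$. If the training set is separable, the final vector of the Margin Perceptron satisfies*
$$\operatorname{err}(w)\le C\,\frac{k+\log(1/\delta)}L .$$
*For a schedule with $\sum_r\lambda^{(r)}=\infty$ and warm-up ratio $\kappa$, the same statement holds with $k$ replaced by $(2+\lambda_{\max}R^2)^2\,k\log(e\kappa)$.*

Thus the rate can be made as small as we wish without losing the minimax guarantee, even if every example is then updated many times. The same is true of any decreasing schedule with a divergent sum which starts below $1/R^2$.

The dimension appears nowhere in the proofs. Theorems 1 to 3 therefore also hold when $x$ is replaced by a feature vector $\Phi(x)$ of norm at most $R$ in a separable Hilbert space, which covers $\Phi$-machines and kernels.

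## 7. The Cost of a Warm-Up

We now show that the factor $\log(e\kappa)$ is necessary. We use the fixed order and the simplest warm-up: rate $1/\kappa$ in the first epoch and rate 1 afterwards, where $\kappa$ is a large integer. The small updates will record which rare examples occur in the training set. The large updates will then read this record and misclassify a rare example which does not occur.

Let $D=\lfloor\kappa^{1/3}\rfloor$, let $q\ge1$ be an integer, and let $L\ge2q\kappa^2$. The distribution of $z=yx$ consists of $q$ mutually orthogonal blocks. Each block has its own orthonormal vectors $a,b,c,d_1,\dots,d_D$ and contains the vectors of Table 1.

| Vector | Probability multiplied by $L$ |
|---|---|
| $a$ | $\kappa^2$ |
| $b$ | $2$ |
| $c$ | $D^2$ |
| $c+d_j$ (the *rare* vectors) | $\frac12\log D$ each |
| $h_j=2a-b+d_j$ | $D$ each |
| $h'_j=2a-6d_j$ | $D$ each |

*Table 1. One block, with $j=1,\dots,D$.*

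The vectors of a block other than $a$ have total probability at most $4D^2/L$, so a block has probability at most $2\kappa^2/L$. The remaining probability is put on one more unit vector, orthogonal to all blocks. We have $R^2=40$. The sum of this last vector and of the vectors $a+b+c$ of all blocks gives a score of at least 1 to the whole support. Hence $k\le40(3q+1)\le160q$.

Call a block *typical* if the training set has the following five properties.

1. The vector $b$ occurs exactly twice.
2. No other vector of the block occurs before $a$ has occurred $\kappa+1$ times.
3. The vector $c$ and all the $h_j$ and $h'_j$ occur.
4. No rare vector occurs before $c$ has occurred, and $c$ and the rare vectors together occur at most $\kappa/6$ times.
5. Some rare vector does not occur.

As $\kappa\to\infty$, the probability of property 1 tends to $2e^{-2}>1/4$. Property 2 fails with probability at most $4(\kappa+1)D^2/\kappa^2$, by a union bound over the first $\kappa+1$ draws from the block. Property 3 fails with probability at most $e^{-D^2}+2De^{-D}$. Property 4 fails with probability at most $(\log D)/(2D)+12D^2/\kappa$, where the second term comes from Markov's inequality.

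For property 5, the number of absent rare vectors has mean $D\big(1-\frac{\log D}{2L}\big)^L\ge\sqrt D/2$. Absences are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the property fails with probability at most $2/\sqrt D$.

These four failure probabilities tend to zero uniformly in $L$ and $q$. There is thus a universal integer $\kappa_0$ such that, for $\kappa\ge\kappa_0$, each block is typical with probability at least $1/5$ and $D\ge\kappa^{1/4}$.

Blocks do not interact during training, so we can follow a typical block alone.

*First epoch.* The first $\kappa+1$ copies of $a$ cause updates, after which $a$ has score above 1. Every copy of $b$, of $c$ and of a rare vector causes an update, since these scores stay below 1. After the first $\kappa+1$ updates, and until the end of the epoch, we have
$$w\cdot a=1+\tfrac1\kappa,\qquad 0\le w\cdot b\le\tfrac2\kappa,\qquad 0\le w\cdot d_j\le w\cdot c\le\tfrac16 .$$
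Indeed these relations give $w\cdot h_j\ge2$ and $w\cdot h'_j>1$, so no $h_j$ or $h'_j$ is updated. At the end of the epoch $w\cdot b=2/\kappa$ and $w\cdot c>0$. Moreover, $w\cdot d_j=0$ exactly when the rare vector $c+d_j$ is absent.

*Later epochs.* The first copy of $c$ brings $w\cdot c$ into $(1,7/6]$ before any rare vector is visited. From then on, $c$ and the rare vectors present in the training set have score above 1, because none of the updates below changes these scores.

The first copy of $b$ brings $w\cdot b$ to $1+2/\kappa$. At this point
$$w\cdot h_j=1+w\cdot d_j ,$$
so $h_j$ triggers an update exactly when $c+d_j$ is absent. Let $h_i$ be the first such vector to be visited. After its update,
$$w\cdot a=3+\tfrac1\kappa,\qquad w\cdot b=\tfrac2\kappa,\qquad w\cdot d_i=1 .$$
The only training vectors of the block with score at most 1 are now $b$ and $h'_i$. They are orthogonal, and each is updated once. In either order, all the $h_j$ and the other $h'_j$ keep scores of at least 4. We end with
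$$w\cdot a=5+\tfrac1\kappa,\qquad w\cdot b=1+\tfrac2\kappa,\qquad w\cdot d_i=-5 ,$$
and all training scores in the block exceed 1.

The absent vector $c+d_i$ has final score at most $7/6-5<0$. Each typical block therefore contributes at least $(\log D)/(2L)$ to the test error, and
$$\mathbb E\operatorname{err}(w)\ge\frac q5\cdot\frac{\log D}{2L}\ge\frac{q\log\kappa}{40L}. \tag{12}$$
On the same distribution, either of the two rates used alone gives an expected error of at most $Cq/L$, by Theorem 3.

We can now identify the worst case. Let $W(k,L,\kappa)$ be the supremum of the expected test error at convergence, with the fixed order. The supremum is taken over all distributions, in any dimension, for which some $u$ with $R^2\|u\|^2\le k$ satisfies $y\,u\cdot x\ge1$ almost surely. It is also taken over all schedules with a divergent sum, with $\lambda_{\max}R^2\le40$, and with warm-up ratio at most $\kappa$. Assume $L\ge k\ge160$, and put $\omega=\min(\kappa,L/k)$.

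For the upper bound, integrating Theorem 3 over $\delta$ gives $W\le C(k/L)\log(e\kappa)$. By (1) and (11), we can also apply (3) with $\beta=42^2k$, which gives $W\le C(k/L)\log(eL/k)$. This last bound is trivial when $\beta>L$.

For the lower bound, suppose first that $\omega\ge\kappa_0^2$. We apply (12) with $q=\lfloor k/160\rfloor$ and with the ratio $\lfloor\sqrt\omega\rfloor$ in place of $\kappa$. This is allowed because $2q\omega\le L$.

If $\omega<\kappa_0^2$, a lower bound of order $k/L$ suffices. Take $\lfloor k\rfloor$ orthonormal vectors, all but one of probability $1/L$, and the constant rate 1. Each vector of probability $1/L$ is absent with probability at least $1/4$, and it then has score zero. This completes the proof of our last theorem.

**Theorem 4** *For all $L\ge k\ge160$ and $\kappa\ge1$,*
$$\frac1C\,\frac kL\log\Big(e\min\Big(\kappa,\frac Lk\Big)\Big)\ \le\ W(k,L,\kappa)\ \le\ C\,\frac kL\log\Big(e\min\Big(\kappa,\frac Lk\Big)\Big).$$

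By (1) and (11), all these schedules reach at least $1/42$ of the largest margin. Their worst-case errors nevertheless range from the minimax order (2) to the order (3) of the worst classifier with a large margin.

## 8. Conclusion

We have determined, up to universal constants, how the learning rate affects the worst-case test error of the Margin Perceptron on separable data. Every constant rate gives the same optimal guarantee as the exact SVM. Among rates of order at most $1/R^2$, decreasing the rate keeps this guarantee. Increasing it by a factor $\kappa$ can cost a factor $\log\kappa$, up to the limit set by the margin bound. For constant or decreasing rates and arbitrary data, the quantity that Collobert and Bengio (2004) used to control the margin also controls the test error at every stopping time, together with the margin errors and with no logarithm of the sample size.

These are worst-case statements with large constants, and they do not say that warm-up is harmful on typical data. Our proof does not cover schedules adapted to the data, or gradient descent with weight decay. The latter case deserves study, because weight decay makes old updates small relative to recent ones, as a warm-up does. An extension to MLPs would need a new idea, since the replay relies on the convexity of the criterion.

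## References

Bassily, R., Feldman, V., Guzmán, C., & Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *Advances in Neural Information Processing Systems*.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Collobert, R., & Bengio, S. (2004). Links between Perceptrons, MLPs and SVMs. *International Conference on Machine Learning*.

Duda, R., & Hart, P. (1973). *Pattern classification and scene analysis.* Wiley.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, *82*, 247–261.

Graepel, T., Herbrich, R., & Williamson, R. (2001). From margin to sparsity. *Advances in Neural Information Processing Systems*.

Grønlund, A., Kamma, L., & Larsen, K. G. (2020). Near-tight margin-based generalization bounds for support vector machines. *International Conference on Machine Learning*.

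Hanneke, S., & Kontorovich, A. (2019). Optimality of SVM: Novel proofs and tighter bounds. *Theoretical Computer Science*, *796*, 99–113.

Hanneke, S., & Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *Algorithmic Learning Theory*. arXiv:2011.04586.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. *Advances in Neural Information Processing Systems*. arXiv:2502.13692.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schliserman, M., & Koren, T. (2022). Stability vs implicit bias of gradient methods on separable data and beyond. *Conference on Learning Theory*.

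Shamir, O. (2021). Gradient methods never overfit on separable data. *Journal of Machine Learning Research*, *22*.

Vapnik, V. (1995). *The nature of statistical learning theory.* Springer.
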